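# Modified Greedy Control of Linear Storage Systems: Near-Optimal Cost from Point Forecasts with Logarithmically Wider Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the multistage operation of storage systems with linear dynamics, additive disturbances and two-sided limits. Networks of leaky storages with ramp limits and forward commitments belong to this class. The benchmark is the optimal causal policy that knows the probability law. We give a modified greedy algorithm that solves one convex program per period, using exact conditional means of net demands and prices and a bound on the price scale. The data need finite moments but may be arbitrarily dependent. Suppose that some causal policy meets all $N$ limits. Then the expected cost of the algorithm exceeds the optimum by at most $\gamma$ times the price scale, and with probability $1-\gamma$ it meets the limits widened about their midpoints by a factor $O(\log(N/\gamma))$. For $\gamma<N^{-2}$, a factor of order $\log N$ is unavoidable with such forecasts. The result follows from an approximate certainty equivalence principle for every power penalty $|y|^p$, $p>1$, with a constant that depends only on $p$. A second version needs no forecasts and concerns feasibility only. For uncertainty described by $K$ centered slabs or ellipsoids, it meets the limits widened by $O(\log^2(NK))$ whenever some causal policy always meets the original ones. Affine policies can need a factor $\sqrt N/2$.

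## I. Introduction

Storage couples decisions across time, and a network couples them across locations. Ramp limits and forward contracts add further couplings, under which a decision taken now restricts what can be done much later. The operator must handle all of these while net demands and prices are still uncertain.

One group of methods attacks the stochastic control problem directly. Dynamic programming requires the full probability law, and its cost is exponential in the state dimension. Sampling methods tolerate high dimension, but their general complexity bounds are exponential in the number of stages [3], [4], [5].

A second group simplifies the policy. Model predictive control replaces the future by a point forecast. This is optimal for quadratic costs, by the certainty equivalence theorem of Simon [6] and Theil [7], but that theorem does not cover operating limits. Affine policies [8] are tractable, yet they can be polynomially far from optimal with only two stages [9]. Guarantees for storage rely on special structure. Examples are regular grids with independent disturbances [10], network flow models [11], and a single storage compared with a restricted policy class [12]. The difficulty of keeping storage feasible without knowing the future is studied in [13] and [14].

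Qin, Chow, Yang and Rajagopal [1] took a different route. Building on Lyapunov optimization [15], they showed that a slightly modified greedy rule has a bounded gap to the optimal policy for one storage. They closed with three questions: how to use partial knowledge of the law, how to treat look-ahead variables such as forward positions, and how to treat networks. Networks were addressed in [2], for i.i.d. disturbances and without look-ahead variables.

This work treats the three questions together for linear models, at the price of wider limits. The idea is to apply the Lyapunov function to the plan for the whole horizon, and to let it remember earlier plans. The contributions are as follows.

1. We prove that certainty equivalence holds up to a constant for all power penalties with exponent above one, even with random prices (Theorem 1). The constant does not depend on the system, the horizon or the law.
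2. For $N$ two-sided limits, we deduce that conditional means suffice to come arbitrarily close to the optimal expected cost. Logarithmically wider limits then hold with high probability (Corollary 1). The logarithm is necessary (Proposition 1).
3. When only a symmetric uncertainty set is known, the algorithm generates its own forecasts. Using polynomially many convex programs, it meets polylogarithmically wider limits whenever any causal policy meets the original ones (Theorem 2).

To our knowledge, no earlier method gives a polylogarithmic guarantee against the optimal causal policy for this class with work polynomial in both the dimension and the number of stages.

Several ingredients are borrowed. Greedy minimization of a $p$-th power potential comes from online load balancing [16], and our lower bound adapts the halving construction of [17]. Our potentials are in the tradition of Burkholder's functions [18], their pathwise forms [19] and their use in online learning [20]. Choosing a forecast so that a potential cannot grow is the idea of defensive forecasting [21].

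Section II formulates the problem. Section III gives the algorithm and its guarantees. Section IV gives two lower bounds, and Section V concludes. The main proofs are in the appendices.

## II. Problem Formulation

Time is slotted, with periods $t=1,\dots,T$. The information available in period $t$ is a $\sigma$-field $\mathcal F_t$, increasing in $t$. For any sequence we write $\Delta a^t=a^t-a^{t-1}$.

### A. Linear Storage System

**Definition 1.** A *linear storage system* has decisions $x_t\in\mathbb R^{n_t}$ and output
$$y=d+\sum_{t=1}^TA_tx_t\in\mathbb R^N. \tag{1}$$
The matrices $A_t$ are known and arbitrary. The disturbance $d$ and the price vector $\pi\in\mathbb R^N$ are $\mathcal F_T$-measurable. A policy is *causal* if each $x_t$ is $\mathcal F_t$-measurable.

The entries of $y$, called rows, list every limited quantity in every period. Each is centered and scaled so that its limit reads $|y_i|\le1$. Dynamics and balance equations are eliminated by substitution. The last period may carry no decision.

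**Example 1 (Generalized Storage).** The storage of [1] obeys $s_{t+1}=\lambda s_t+u_t$, with interval limits on $s_t$ and $u_t$. Both are affine in the decisions, so each period contributes two rows. Any leakage factor $\lambda$ is allowed. We take the conversion function of [1] to be the identity.

**Example 2 (Network).** Under DC power flow, the line flows and the balancing injection are affine in the storage operations, generation and net demands. Each gives a row. A ramp limit is a row for the difference of two successive outputs.

**Example 3 (Forward Market).** A quantity contracted in period $t$ for delivery in period $t+\ell$ is part of $x_t$, and it enters the rows of period $t+\ell$. The forward and real-time prices are entries of $\pi$.

### B. Optimal Operation Problem

The problem is
$$\text{minimize }\ \mathbb E\langle\pi,y\rangle\quad\text{subject to }\ \|y\|_\infty\le1\ \text{ a.s.} \tag{2}$$
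over all causal policies. Its value is denoted by $J^\star$.

A clairvoyant benchmark would be uninformative here. It can cancel a disturbance through a forward position, which no causal policy can do.

We write
$$\mathcal V_t=\sum_{s\ge t}\operatorname{range}A_s$$
for the changes of output that are still available in period $t$. These subspaces decrease with $t$.

## III. The Predictive Modified Greedy Algorithm

### A. Algorithm

The *predictive modified greedy* (PMG) algorithm maintains a plan $Y^t\in\mathbb R^N$ for the entire output.

**Input Data.** PMG needs the matrices $A_t$ and, in period $t$, the point forecasts
$$d^t=\mathbb E[d\mid\mathcal F_t],\qquad \pi^t=\mathbb E[\pi\mid\mathcal F_t].$$
We set $Y^0=d^0=0$.

**Offline Phase.** Choose a weight $W>0$ and an exponent $p_i\in(1,\infty)$ for each row. Each row carries a penalty $\psi_{t,i}$ that depends on its earlier planned values. We drop the row index to define it.

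For $p\ge2$, the row remembers its peak $m^t=\max_{s\le t}|Y^s|$. Its penalty is $\psi_t=\psi(\cdot\,;m^{t-1})$, where
$$\psi(z;m)=\begin{cases}2m^p+2|z|^{2p}/m^p,&|z|<m,\\ 4|z|^p,&|z|\ge m.\end{cases} \tag{3}$$

For $1<p<2$, the row remembers $v^t=\beta\sum_{s\le t}(\Delta Y^s)^2$, where $\beta=(p-1)^2/8$. Its penalty is defined by $\psi_t(0)=\psi_t'(0)=0$ and
$$\psi_t'(z)=2pz\big(z^2+v^{t-1}+\beta(z-Y^{t-1})^2\big)^{p/2-1}. \tag{4}$$

Both penalties are strictly convex and continuously differentiable (Appendix A).

**Online Phase.** In period $t$, with $x_1,\dots,x_{t-1}$ already implemented, solve
$$
\begin{aligned}
\underset{\hat x_t,\dots,\hat x_T}{\text{minimize}}\quad&W\langle\pi^t,Y\rangle+\sum_i\psi_{t,i}(Y_i)\\
\text{subject to}\quad&Y=d^t+\sum_{s<t}A_sx_s+\sum_{s\ge t}A_s\hat x_s .
\end{aligned}\tag{5}
$$
Let $Y^t$ be the optimal $Y$, and take the minimum-norm $\hat x$ that produces it. Implement $x_t=\hat x_t$ and update the memories. The realized output is $y=Y^T$.

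Without the memory, (5) would be ordinary predictive control with a power penalty. Under (3), lowering a planned value recovers at most half of the penalty charged at its peak. The potential therefore controls the peak, and the peak bounds the curvature of all earlier penalties of that row.

### B. Analysis of the Algorithm Performance

**Assumption 1.** The vectors $d$ and $\pi$ have finite moments of all orders, and the forecasts are exact conditional means.

No independence, stationarity or Markov property is assumed. Throughout the paper, convex programs are taken to be solved exactly. Define
$$C_p=\begin{cases}4p,&p\ge2,\\ 24(p-1)^{-5/2},&1<p<2.\end{cases}$$

**Theorem 1 (Approximate Certainty Equivalence).** *Under Assumption 1, let $y$ be the output of PMG. Let $y^\star$ be the output of any causal policy with $\mathbb E|y_i^\star|^{p_i}<\infty$ for all $i$. Then*
$$\mathbb E\Big[W\langle\pi,y\rangle+\sum_i|y_i|^{p_i}\Big]\le\mathbb E\Big[W\langle\pi,y^\star\rangle+\sum_i|C_{p_i}y_i^\star|^{p_i}\Big]. \tag{6}$$
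*In rows with $p_i\ge2$, the quantity $|y_i|$ on the left may be replaced by the peak $m_i^T$.*

The price term has the same coefficient on both sides. With no prices and a common exponent $p$, (6) says that PMG minimizes $(\mathbb E\|y\|_p^p)^{1/p}$ over all causal policies up to the factor $C_p$.

Large exponents stand in for hard limits, and exponents near one stand in for absolute values.

**Corollary 1 (Hard Limits).** *Let Assumption 1 hold and let (2) be feasible. Fix $\gamma\in(0,1)$ and a known positive bound $\Pi\ge(\mathbb E\|\pi\|_1^2)^{1/2}$. Put $p=4+\ln(N/\gamma)$.*

*(a) With all exponents equal to $p$ and $W=N(4p)^p/(\gamma\Pi)$, PMG satisfies*
$$\mathbb E\langle\pi,y\rangle\le J^\star+\gamma\Pi,\qquad\mathbb P(\|y\|_\infty>37p)\le\gamma .$$

*(b) (Arbitrage) If $d=0$, a scaled and stopped version of PMG always meets the original limits. Its expected cost is at most $J^\star/(37p)+\sqrt\gamma\,\Pi$. Here $-J^\star\ge0$ is the optimal profit.*

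*(c) (Balancing) Replace the objective of (2) by $\mathbb E\sum_{i\in I}|y_i|$ for a set $I$ of rows, and let $J_I^\star$ be the optimal value. A version of PMG has expected cost at most $O(p^{5/2})J_I^\star+3\gamma$, and $\|y\|_\infty=O(p)$ with probability at least $1-\gamma$. The implied constants are absolute.*

**Remark 1 (Meaning of Wider Limits).** Each interval is widened about its midpoint. This is natural for storage capacity, line ratings, ramp limits and reserve bands. It does not preserve sign constraints. Corollary 1 therefore does not supersede [1] in the setting of that paper, where the original limits are kept exactly.

**Remark 2 (Only the Uncertainty Margin Grows).** Suppose a feasible policy has $\|y^\star-\mathbb Ey^\star\|_\infty\le\sigma$ for a known $\sigma>0$. Let $\bar y$ minimize $\langle\mathbb E\pi,\cdot\rangle$ over $(\mathbb Ed+\mathcal V_1)\cap[-1,1]^N$, a set that contains $\mathbb Ey^\star$.

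Then $\bar y+y^\star-\mathbb Ey^\star$ is a causal output. It stays within $\sigma$ of $\bar y$, and its expected cost is at most that of $y^\star$. Apply part (a) to the rows $(y-\bar y)/\sigma$. This gives $\|y\|_\infty\le1+37p\sigma$ with probability at least $1-\gamma$, at expected cost at most $\mathbb E\langle\pi,y^\star\rangle+\gamma\sigma\Pi$.

### C. Operation without Forecasts

We now drop the probability law and the prices. Let $d=\bar d+Bw$, where $w=(w_1,\dots,w_K)$ is a vector of $K$ blocks in
$$\mathcal Z_0=\{w\in\mathcal N_0:\ \|w_j\|_2\le1,\ j=1,\dots,K\}.$$
The vector $\bar d$, the matrix $B$ and subspaces $\mathcal N_0\supseteq\dots\supseteq\mathcal N_T$ with $B\mathcal N_T=\{0\}$ are known. This model covers affine images of intersections of $K$ centered slabs or ellipsoids. Bounds on forecast errors, on their ramps and on their sums over time all have this form.

Observations are linear. In period $t$ the operator knows $w$ modulo $\mathcal N_t$, and hence knows $\mathcal Z_t=\mathcal Z_0\cap(w+\mathcal N_t)$. A causal policy chooses $x_t$ as a function of this information.

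Give every row the exponent $p=\ln(8NK)$, and put $\Lambda=(14p^2)^p$. In period $t$, *robust PMG* selects a scenario $w^t\in\mathcal Z_t$ and runs (5) with $d^t=\bar d+Bw^t$ and $\pi^t=0$.

To specify the scenario, set $w^0=0$ and
$$\nu_j^t=\sum_{s\le t}\|\Delta w_j^s\|_2^2,\qquad a_j^t=\exp(\nu_j^{t-1}/8).$$
For a candidate $w$, let $F_t(w)$ be the optimal value of (5). Let $g(w)$ be the vector of derivatives $\psi_{t,i}'$ at its optimal plan. Define
$$H_t(w)=F_t(w)-\Lambda\sum_ja_j^t\|w_j\|_2^2,\qquad G_t(w)=B^\top g(w)-2\Lambda(a_j^tw_j)_j .$$
The scenario is required to be an approximately stationary point for maximizing $H_t$:
$$\langle G_t(w^t),w'-w^t\rangle\le\Lambda/T\quad\text{for all }w'\in\mathcal Z_t. \tag{7}$$

To find one, start anywhere in $\mathcal Z_t$ and maximize the left side of (7) over $w'$. If (7) fails, move a fraction $1/(8DT)$ of the way to the maximizer, where $D=(5e)^p$, and repeat. The globally worst scenario is never computed.

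**Theorem 2 (Robust Feasibility).** *Suppose that some causal policy achieves $\|y\|_\infty\le1$ for every $w\in\mathcal Z_0$. Then robust PMG achieves*
$$\|y\|_\infty\le200\ln^2(8NK)\quad\text{for every }w\in\mathcal Z_0 .$$
*In each period the search ends after at most $80T^2(8NK)^6$ moves. Each move solves (5) once and maximizes one linear function over $\mathcal Z_t$.*

The policy in the hypothesis may be arbitrarily complicated. The algorithm neither constructs it nor decides whether it exists.

## IV. Two Worst-Case Examples

### A. The Limit of Point Forecasts

Call a controller *forecast-based* if its decisions depend only on the matrices, the forecasts received so far and private randomness.

**Proposition 1.** *For each $k\ge1$ there is a system with $N=2^k$ rows and no prices with the following property. For every forecast-based controller there is a law under which (2) is feasible, but the controller has*
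$$\mathbb P\big(\|y\|_\infty\ge\tfrac12\log_2N\big)\ge N^{-2}.$$
*Moreover, for $p\ge2$, no forecast-based controller guarantees (6) with a constant below $\lfloor p\rfloor/16$.*

*Proof.* Index the rows by $\sigma\in\{\pm1\}^k$. Period $t\le k$ has one decision $x_{t,u}$ for each $u\in\{\pm1\}^{t-1}$. For a parameter $\theta\in\{\pm1\}^k$, let
$$y_\sigma=\frac12\sum_{t=1}^k\Big(\epsilon_t\mathbf 1\{\sigma_{<t}=\theta_{<t}\}+\sigma_tx_{t,\sigma_{<t}}\Big).$$
The $\epsilon_t$ are independent fair signs, and $\epsilon_t$ is revealed in period $t$. The parameter affects only the law of $d$.

A policy that knows $\theta$ takes $x_{t,\theta_{<t}}=-\theta_t\epsilon_t$ and sets all other decisions to zero. Then $y_\theta=0$, and every other row equals $\pm1$.

The forecasts up to period $t$ depend only on $\epsilon_{\le t}$ and $\theta_{<t}$. Draw $\theta$ uniformly. Given the earlier periods, the event $\{\epsilon_t=1,\ \theta_tx_{t,\theta_{<t}}\ge0\}$ has probability at least $1/4$. All $k$ events thus occur with probability at least $4^{-k}$, and then $y_\theta\ge k/2$. Some fixed $\theta$ gives at least this probability.

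For the last claim take $k=\lfloor p\rfloor$. The ratio of the two values of $(\mathbb E\|y\|_p^p)^{1/p}$ is at least $(k/2)8^{-k/p}\ge k/16$. ∎

Thus $C_p=4p$ has the optimal order. So does the factor in Corollary 1(a), for example when $\gamma=N^{-3}$.

### B. The Limit of Affine Policies

The next example is Sobczyk's construction of a badly complemented subspace [22].

Let $S$ be the symmetric Sylvester–Hadamard matrix of order $N\ge2$. Let $P$ be the orthogonal projector onto its eigenspace for $+\sqrt N$, which has dimension $N/2$. The operator observes $d=Pw$, with $w\in[-1,1]^N$, and may add any vector of $\ker P$.

The limits can always be met, by choosing as output any point of the cube consistent with the observation. An affine policy gives $y=(I+M)Pw+y_0$ with $PM=0$. Let $S_i$ be the $i$-th column of $S$. Since $PS=\sqrt NP$,
$$\sum_i\big((I+M)PS_i\big)_i=\operatorname{tr}\big((I+M)PS\big)=N^{3/2}/2 .$$
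Hence $\|y\|_\infty\ge\sqrt N/2$ at one of the $2N$ points $w=\pm S_i$. Taking $w$ uniform on these points gives the same gap in the stochastic setting, with probability at least $1/(2N)$.

## V. Conclusion

For linear storage systems with two-sided limits, a modified greedy rule driven by conditional means nearly attains the optimal causal cost within logarithmically wider limits. No controller with the same information needs less widening in order. With only a symmetric uncertainty set, a squared logarithm suffices for feasibility.

Three questions remain. First, we do not know the best order of $C_p$ as $p\to1$, or the best factor attainable efficiently in Theorem 2. Second, the iteration bound in Theorem 2 is large, and the method has not been tested numerically. Third, charging losses and inexact forecasts are outside the present model.

## Appendix A. Proofs of the Stochastic Case

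The proof compares the plan with the conditional mean of the competing output. Causality makes every revision of that mean available to PMG. This reduces Theorem 1 to an inequality for a single row.

**Lemma 1 (Structure of the Online Program).** *The penalties are strictly convex and continuously differentiable, and (5) has a unique optimal plan. Its feasible plans form the set $Y^{t-1}+\Delta d^t+\mathcal V_t$. With $g_i^t=\psi_{t,i}'(Y_i^t)$,*
$$\Delta Y^t-\Delta d^t\in\mathcal V_t,\qquad g^t+W\pi^t\perp\mathcal V_t. \tag{8}$$
*Under Assumption 1, the plans have finite moments of all orders.*

*Proof.* The two branches of (3) have the same value and derivative at $|z|=m$, and the derivative is strictly increasing.

The function (4) is continuous, since its absolute value is at most $2p|z|^{p-1}$. With $h=z-Y^{t-1}$, its derivative has the sign of
$$(p-1)z^2+v^{t-1}+\beta h^2-(2-p)\beta zh .$$
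Because $\beta<4(p-1)$, this is positive unless $z=h=v^{t-1}=0$.

Let $b=m^{t-1}$ in case (3), and $b=|Y^{t-1}|+\sqrt{v^{t-1}}$ in case (4). Then
$$c|z|^p-Cb^p\le\psi_t(z)\le C(|z|+b)^p$$
for positive constants that depend only on $p$. So a unique optimal plan exists. The description of the feasible set follows from (5), and (8) consists of feasibility and the optimality condition.

Comparing with the feasible plan $Y^{t-1}+\Delta d^t$ bounds $\|Y^t\|$ by a polynomial in the norms of the earlier plans and the forecasts. The moment claim follows by induction. ∎

We record two facts about (3). First, raising the memory from $m^{t-1}$ to $m^t$ changes neither the value nor the derivative at $Y^t$:
$$\psi(Y^t;m^{t-1})=\psi(Y^t;m^t)\in[2(m^t)^p,4(m^t)^p],\qquad g^t=\psi'(Y^t;m^t). \tag{9}$$

Second, for $|z|\le m$ and every $h$,
$$\psi(z+h;m)\le\psi(z;m)+\psi'(z;m)h+11p^2m^{p-2}h^2+4|ph|^p, \tag{10}$$
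with the convention $0^0=1$. To see this, note that $\psi''(z;m)\le8p^2\max(m,|z|)^{p-2}$ almost everywhere. The Taylor remainder is therefore at most $4p^2(m+|h|)^{p-2}h^2$. If $|h|\le m/(p-1)$, then $(m+|h|)^{p-2}\le e\,m^{p-2}$. Otherwise $m+|h|\le p|h|$.

In the next lemma all quantities are scalar, and time is written as a subscript.

**Lemma 2 (One Row).** *Let $(Y_t)$ be any adapted sequence with finite moments of all orders, and let $g_t=\psi_t'(Y_t)$. Let $(Z_t)_{t=1}^T$ be a martingale in $L^p$. Set $Y_0=Z_0=g_0=0$. Then*
$$\mathbb E\sum_tg_t(\Delta Y_t-\Delta Z_t)\ge\mathbb E|Y_T|^p-\mathbb E|C_pZ_T|^p .$$
*For $p\ge2$, $|Y_T|$ may be replaced by $m_T$.*

*Proof.* In both cases $\mathbb E[g_{t-1}\Delta Z_t]=0$ for every $t\ge1$.

**Case 1: $p\ge2$.** Put $\Phi_t=\psi(Y_t;m_t)$ and $q_t=m_t^{p-2}$. By convexity, (9) and (10),
$$
\begin{aligned}
g_t(\Delta Y_t-\Delta Z_t)&\ge\psi(Y_t;m_{t-1})-\psi(Y_{t-1}+\Delta Z_t;m_{t-1})\\
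&\ge\Phi_t-\Phi_{t-1}-g_{t-1}\Delta Z_t-11p^2q_{t-1}(\Delta Z_t)^2-4|p\Delta Z_t|^p .
\end{aligned}\tag{11}
$$
The sequence $q_t$ is adapted and nondecreasing, so
$$\mathbb E[q_{t-1}(\Delta Z_t)^2]=\mathbb E[q_{t-1}(Z_t^2-Z_{t-1}^2)]\le\mathbb E[q_tZ_t^2]-\mathbb E[q_{t-1}Z_{t-1}^2].$$
These terms sum to at most $\mathbb E[q_TZ_T^2]$. Considering which of $m_T^2$ and $11p^2Z_T^2$ is larger gives
$$11p^2q_TZ_T^2\le m_T^p+11^{p/2}|pZ_T|^p .$$

The linear map $Z_T\mapsto(\Delta Z_t)_t$ has norm at most $1$ in $L^2$ and at most $2$ in $L^\infty$, with counting measure on $t$. The Riesz–Thorin theorem yields
$$\mathbb E\sum_t|\Delta Z_t|^p\le2^{p-2}\,\mathbb E|Z_T|^p .$$

Now sum (11), take expectations, and use $\Phi_0=0$ and $\Phi_T\ge2m_T^p$. The result is at least
$$\mathbb Em_T^p-(11^{p/2}+4^{p/2})\,\mathbb E|pZ_T|^p .$$
The claim follows because $11^{p/2}+4^{p/2}\le15^{p/2}\le4^p$.

**Case 2: $1<p<2$.** Let $U(z,v)=(z^2+v)^{p/2}$, so that $g_t=2U_z(Y_t,v_t)$. Put $R=(Y_T^2+v_T)^{1/2}$. We prove two pathwise bounds:
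$$\sum_tg_t\Delta Y_t\ge2R^p,\qquad\Big(\sum_t(\Delta g_t)^2\Big)^{1/2}\le24(p-1)^{-3/2}R^{p-1}. \tag{12}$$
Steps with $\Delta Y_t=0$ change nothing, so fix a step with $h=\Delta Y_t\ne0$.

Let $\rho=Y_{t-1}^2+v_t$. For $z$ between $Y_{t-1}$ and $Y_t$, the Cauchy–Schwarz inequality gives
$$z^2+v_t\le(1+1/\beta)(Y_{t-1}^2+\beta h^2)+v_t\le2\rho/\beta .$$
On this interval, therefore,
$$U_{zz}(z,v_t)\ge p(p-1)(z^2+v_t)^{p/2-1}\ge(p-1)\sqrt{\beta/2}\;\rho^{p/2-1}=2\beta\rho^{p/2-1}.$$
Taylor's formula at $Y_t$ now gives
$$U_z(Y_t,v_t)h\ge U(Y_t,v_t)-\rho^{p/2}+\beta h^2\rho^{p/2-1}.$$
Since $(1-s)^{p/2}\ge1-s$ on $[0,1]$,
$$\rho^{p/2}-\beta h^2\rho^{p/2-1}\le(\rho-\beta h^2)^{p/2}=U(Y_{t-1},v_{t-1}).$$
Thus $g_th\ge2U(Y_t,v_t)-2U(Y_{t-1},v_{t-1})$. Summing proves the first bound in (12).

For vectors $a,b$ with Euclidean lengths $|a|\ge|b|$ and $a\ne0$,
$$\big||a|^{p-2}a-|b|^{p-2}b\big|\le|a|^{p-2}|a-b|+|b|^{p-1}-|b||a|^{p-2}\le2|a|^{p-2}|a-b|.$$
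Apply this to $(Y_t,\sqrt{v_t})$ and $(Y_{t-1},\sqrt{v_{t-1}})$. Their squared distance is at most $(1+\beta)h^2$, and the longer has length at least $\sqrt{v_t}$. Hence
$$(\Delta g_t)^2\le16p^2(1+\beta)v_t^{p-2}h^2\le72\beta^{-1}v_t^{p-2}\Delta v_t .$$
Also $\sum_tv_t^{p-2}\Delta v_t\le\int_0^{v_T}v^{p-2}\,dv=v_T^{p-1}/(p-1)$. This proves the second bound in (12).

Let $\Sigma=(\sum_t(\Delta Z_t)^2)^{1/2}$. Using Cauchy–Schwarz, (12) and $R^{p-1}s\le R^p+s^p$,
$$\mathbb E\sum_tg_t\Delta Z_t=\mathbb E\sum_t\Delta g_t\Delta Z_t\le\mathbb ER^p+\mathbb E\big(24(p-1)^{-3/2}\Sigma\big)^p .$$
Burkholder's square function inequality [18] states that $\|\Sigma\|_{L^p}\le(p-1)^{-1}\|Z_T\|_{L^p}$ for $1<p\le2$. Subtract the last display from the expectation of the first bound in (12), and use $R\ge|Y_T|$. ∎

*Proof of Theorem 1.* Let $Z^t=\mathbb E[y^\star\mid\mathcal F_t]$ and $Z^0=0$. Let $P_t$ be the orthogonal projector onto $\mathcal V_t^\perp$. The vector
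$$P_t(y^\star-d)=P_t\sum_{s<t}A_sx_s^\star$$
is zero for $t=1$. For $t\ge2$ it is integrable and $\mathcal F_{t-1}$-measurable. Therefore $\Delta Z^t-\Delta d^t\in\mathcal V_t$.

By (8), $\Delta Y^t-\Delta Z^t$ lies in $\mathcal V_t$ and is orthogonal to $g^t+W\pi^t$. It is also $\mathcal F_t$-measurable. Hence
$$
\begin{aligned}
W\,\mathbb E\langle\pi,y-y^\star\rangle&=\sum_t\mathbb E\langle W\pi^t,\Delta Y^t-\Delta Z^t\rangle\\
&=-\sum_i\mathbb E\sum_tg_i^t(\Delta Y_i^t-\Delta Z_i^t).
\end{aligned}
$$
Applying Lemma 2 to each row gives (6). ∎

*Proof of Corollary 1.* (a) Let $X=(\mathbb E\|m^T\|_p^p)^{1/p}$. Taking the infimum in (6) over feasible policies gives
$$W\,\mathbb E\langle\pi,y\rangle+X^p\le WJ^\star+N(4p)^p=W(J^\star+\gamma\Pi).$$
This proves the cost bound.

Next, $J^\star\le\Pi$ and $-\mathbb E\langle\pi,y\rangle\le\Pi X$, so $X^p\le W\Pi(2+X)$. If $X\ge2$, then
$$X^{p-1}\le2(4p)^pe^{p-4}=(4ep)^{p-1}\cdot8p/e^3\le(5ep)^{p-1},$$
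because $8p/e^3\le(5/4)^{p-1}$ for $p\ge4$. Thus $X\le5ep$ in every case. With $\alpha=37p\ge eX$, Markov's inequality gives $\mathbb P(\|m^T\|_\infty>\alpha)\le e^{-p}\le\gamma$.

(b) Run PMG as in (a). In the first period with $\|Y^t\|_\infty>\alpha$, discard the new plan and follow the previous one to the end. This is possible because $d=0$. Divide all decisions by $\alpha$. The resulting output $\tilde y$ always meets the limits.

Let $\mu=\|m^T\|_\infty$ be the peak of the unstopped run. Then $\|\tilde y-y/\alpha\|_\infty\le2(\mu/\alpha)\mathbf 1\{\mu>\alpha\}$. The second moment of this bound is at most $4(X/\alpha)^p\le4e^{-p}$. Therefore
$$\mathbb E\langle\pi,\tilde y\rangle\le(J^\star+\gamma\Pi)/\alpha+2e^{-p/2}\Pi\le J^\star/\alpha+\sqrt\gamma\,\Pi .$$

(c) Run PMG without prices on two groups of rows. The first consists of $y_i$, $i\in I$, with exponent $r=1+1/p$. The second consists of all rows $\omega^{1/p}y_i$ with exponent $p$, where $\omega=\gamma/(N(4p)^p)$.

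Feasible policies have $|y_i^\star|^r\le|y_i^\star|$, so (6) gives
$$\mathbb E\sum_{i\in I}|y_i|^r+\omega\,\mathbb E\|y\|_p^p\le C_r^rJ_I^\star+\gamma,\qquad C_r^r=O(p^{5/2}).$$
The cost bound follows from $|z|\le e^{-p}+e|z|^r$. Since $J_I^\star\le N\le e^p$ and $N/\gamma\le e^p$, we also have $(\mathbb E\|y\|_p^p)^{1/p}=O(p)$. Markov's inequality finishes the proof. ∎

## Appendix B. Proofs of the Robust Case

The scenarios $w^t$ are not conditional means under any given law, so there is no martingale $Z$ to compare with. We obtain a substitute by testing the unknown policy on a copy of the scenario revisions with random signs. Note that $p=\ln(8NK)\ge2$.

**Lemma 3 (Random Signs).** *Assume the hypothesis of Theorem 2. Let $b_t\in\mathcal N_{t-1}$ for $t=1,\dots,T$, and let $V=\max_j\sum_t\|b_{t,j}\|_2^2$. Then there are vectors $z_t\in Bb_t+\mathcal V_t$ such that $\sum_tz_{t,i}^2\le9pV$ for every row $i$.*

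*Proof.* We may assume $V>0$. Let $\epsilon_t$ be independent fair signs, and let $L=\sqrt{2V\ln(4K)}$. Let $I_t$ be the indicator that all blocks of all partial sums $\sum_{r\le s}\epsilon_rb_r$ with $s<t$ have norm at most $L$.

We use Pinelis's inequality [23]. If a martingale in a Hilbert space starts at zero and has increments bounded by constants $c_t$, then its norm ever reaches $L$ with probability at most $2\exp(-L^2/(2\sum_tc_t^2))$. A union bound over the blocks gives $\kappa_t:=\mathbb EI_t\ge1/2$.

Put $\chi_t=I_t\epsilon_t$ and $R=L+\sqrt V$. The random vector
$$w=R^{-1}\sum_t\chi_tb_t$$
always lies in $\mathcal Z_0$. Run the assumed policy on it, and call the decisions $x_s^\star$ and the output $y^\star$.

For $t>s$ we have $b_t\in\mathcal N_s$. So $x_s^\star$ depends only on $\epsilon_1,\dots,\epsilon_s$, and $\mathbb E[\chi_tx_s^\star]=0$ for $s<t$. The $\chi_t$ are centered and orthogonal, with $\mathbb E\chi_t^2=\kappa_t$. It follows that
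$$z_t:=\frac R{\kappa_t}\,\mathbb E[\chi_ty^\star]\in Bb_t+\mathcal V_t .$$
Bessel's inequality gives $\sum_t(\mathbb E[\chi_ty_i^\star])^2/\kappa_t\le1$. Hence $\sum_tz_{t,i}^2\le2R^2\le2V(\sqrt{2p}+1)^2\le9pV$. ∎

**Lemma 4 (Potential Bound).** *Assume the hypothesis of Theorem 2. Suppose that (7) holds in all periods before $\tau$, and let $w^\tau$ be any point of $\mathcal Z_\tau$. Then, after (5) is solved in period $\tau$,*
$$\Lambda^{-1}\|m^\tau\|_p^p+\sum_j\exp(\nu_j^\tau/8)\le D .$$

*Proof.* Both $w^t$ and $w^{t-1}$ lie in $\mathcal Z_{t-1}$, so $\Delta w^t\in\mathcal N_{t-1}$. Apply Lemma 3 with $b_t=\Delta w^t$ for $t\le\tau$ and $b_t=0$ afterwards. Here $V=\max_j\nu_j^\tau$.

Add to $z_1$ the output of the assumed policy at $w=0$, which lies in $(\bar d+\mathcal V_1)\cap[-1,1]^N$. Then, for $t\le\tau$,
$$z_t\in\Delta d^t+\mathcal V_t,\qquad\Big(\sum_{t\le\tau}z_{t,i}^2\Big)^{1/2}\le Q:=1+3\sqrt{pV}.$$

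By Lemma 1, $Y^{t-1}+z_t$ is feasible in (5). Compare the optimal plan with it, apply (9) and (10), and sum over periods and rows. With $g^0=0$, this gives
$$2\|m^\tau\|_p^p\le\sum_{t\le\tau}\langle g^{t-1},z_t\rangle+11p^2Q^2\sum_i(m_i^\tau)^{p-2}+4N(pQ)^p .$$
Since $11p^2Q^2m^{p-2}\le m^p+11^{p/2}(pQ)^p$ and $11^{p/2}+4\le4^p$,
$$\|m^\tau\|_p^p\le\sum_{t\le\tau}\langle g^{t-1},z_t\rangle+N(4pQ)^p. \tag{13}$$

For $t\ge2$, (8) gives $g^{t-1}\perp\mathcal V_t$. Using (7) in period $t-1$ with $w'=w^t$,
$$\langle g^{t-1},z_t\rangle=\langle B^\top g^{t-1},\Delta w^t\rangle\le\frac\Lambda T+\Lambda\sum_j2a_j^{t-1}\langle w_j^{t-1},\Delta w_j^t\rangle. \tag{14}$$
With $a_j^0=1$, the bound also holds for $t=1$.

Fix a block and drop its index. We have
$$2\langle w^{t-1},\Delta w^t\rangle=\|w^t\|_2^2-\|w^{t-1}\|_2^2-\Delta\nu^t .$$
The weights $a^t$ are nondecreasing and $w^0=0$. Summation by parts therefore gives
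$$\sum_{t\le\tau}a^{t-1}\big(\|w^t\|_2^2-\|w^{t-1}\|_2^2\big)\le a^{\tau-1}\le e^{\nu^\tau/8}.$$
Each $\Delta\nu^t$ is at most $4$, so $a^{t-1}\ge e^{\nu^t/8-1}$. Hence
$$\sum_{t\le\tau}a^{t-1}\Delta\nu^t\ge(8/e)\big(e^{\nu^\tau/8}-1\big).$$
As $2\le8/e\le3$, we obtain $\sum_{t\le\tau}2a^{t-1}\langle w^{t-1},\Delta w^t\rangle\le3-e^{\nu^\tau/8}$.

Let $u=\max(1,V/p)$, so that $4pQ\le14p^2\sqrt u$. Combining the last bound with (13) and (14) gives
$$\Lambda^{-1}\|m^\tau\|_p^p+\sum_je^{\nu_j^\tau/8}\le3K+1+Nu^{p/2}\le(e\sqrt u)^p .$$
If $u>1$, the left side is at least $e^{pu/8}$. Then $e^{u/8}\le e\sqrt u$, which forces $u<25$. The right side is therefore at most $(5e)^p=D$. ∎

*Proof of Theorem 2.* We show by induction on $t$ that the search ends. Suppose it has ended in all earlier periods. Lemma 4 and (9) give $\sum_ja_j^t\le D$, and $0\le F_t\le4\Lambda D$ throughout $\mathcal Z_t$. So on $\mathcal Z_t$ the function $H_t$ takes values in an interval of length $5\Lambda D$.

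Convexity of the penalties and $g(w)\perp\mathcal V_t$ imply
$$F_t(w'')\ge F_t(w)+\langle B^\top g(w),w''-w\rangle\quad\text{for all }w''.$$
Consequently, for $w,w'\in\mathcal Z_t$ and $s\in[0,1]$,
$$H_t\big(w+s(w'-w)\big)\ge H_t(w)+s\langle G_t(w),w'-w\rangle-4\Lambda Ds^2 .$$
If (7) fails, the move with $s=1/(8DT)$ raises $H_t$ by at least $\Lambda/(16DT^2)$. There are thus at most $80D^2T^2$ moves. Finally, $D=(8NK)^{1+\ln5}\le(8NK)^3$, which gives the stated count.

In the last period $Bw^T=Bw$ for the true $w$, so $y=Y^T$. Lemma 4 with $\tau=T$ yields
$$\|y\|_\infty\le\|m^T\|_p\le(\Lambda D)^{1/p}=70e\,p^2\le200\ln^2(8NK).\qquad∎$$
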